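# How Much Twisting Replaces the Readout of a Set Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Set Twister (Zhou, Rao and Ribeiro 2021) multiplies pooled features together so that less work is left to the readout network $\rho$ of DeepSets. We ask how high the order of these products must be before essentially no work is left. Take a $k$-ary target on sequences of arbitrary length, and any $m$ continuous features. We show that a twist of order $O(mk^2\log 2m)$ comes within any fixed factor $\Lambda>1$ of the uniform error of the best readout, even if that readout is discontinuous and depends on the length. For every $\Lambda<2$, order $\Omega(mk^2)$ is necessary. For larger constant factors, neither exponent can be lowered. For bounded kernels and additive error, the required order is $mk$, up to the same logarithm.

## 1 Introduction

We study networks that read a variable-length sequence, such as the neighborhood of a node, through a fixed number of pooled features. DeepSets (Zaheer et al. 2017) passes these features to a readout network $\rho$. Set Twister first combines them by a *twist*, a learned linear combination of their products. Zhou, Rao and Ribeiro (2021) justify the twist by expanding a $k$-ary function in an infinite series of $k$-fold products. They keep finitely many features and argue that the final network can repair the truncation.

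This leaves the division of labor between twist and readout undetermined. Once the features are truncated, some error is unavoidable, and the best readout need not be a polynomial. **What order of twist does as well as an arbitrary readout of the same features?**

The natural guess is the arity $k$ of the target. This is correct when the features determine the target exactly. When they determine it only approximately, the answer is quadratic in the arity and, up to a logarithm, linear in the number of features.

**Contributions.** We show that the required order is $mk^2$, up to a factor $\log 2m$, for every approximation factor between $1$ and $2$. The upper bound does not depend on the input dimension, on the size or smoothness of the target, or on the error being matched. The lower bound uses only the first moments and the total second moment as features. Already with the two features $(x,x^2)$, a $k$-ary target can require order $\Omega(k^2)$ for any constant factor. We also show that bounding the kernel removes one factor of $k$.

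## 2 Twists and Readouts

Let $X$ be a compact, path-connected subset of some $\mathbb R^{d_{\rm in}}$. Inputs are sequences $\mathbf h=(h_1,\dots,h_n)\in X^n$ of any length $n\ge1$. The *features* are the coordinates of a continuous map $\phi:X\to\mathbb R^m$. We normalize by the length, so that errors at different lengths are comparable, and write $\bar\phi(\mathbf h)=\frac1n\sum_i\phi(h_i)$.

**Definition 1 ($k$-ary target).** A continuous *kernel* $f:X^k\to\mathbb R$ defines
$$\bar f(\mathbf h)=n^{-k}\sum_{i_1,\dots,i_k=1}^n f(h_{i_1},\dots,h_{i_k}).$$

**Definition 2 (Twist).** Put $\phi_0=1$. A *twist of order $K$* is a function
$$\sum_{0\le u_1\le\dots\le u_K\le m}\alpha_{u_1,\dots,u_K}\,\bar\phi_{u_1}(\mathbf h)\cdots\bar\phi_{u_K}(\mathbf h).$$

This is one output coordinate of a mean-pooled Set Twister without its final network. Equivalently, it is $p(\bar\phi(\mathbf h))$ for a polynomial $p$ of degree at most $K$. Zhou et al. take the order to be at most the number of features, which can be arranged by adding zero features.

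**Definition 3 (Errors and required order).** Let
$$\mathrm{DS}=\inf_\rho\sup_{\mathbf h}\Big|\bar f(\mathbf h)-\rho\Big(n,\sum_i\phi(h_i)\Big)\Big|,\qquad 
\mathrm{ST}_K=\inf_{\deg p\le K}\sup_{\mathbf h}\big|\bar f(\mathbf h)-p(\bar\phi(\mathbf h))\big|,$$
where $\rho$ ranges over all functions. For $\Lambda>1$, let $K_\Lambda(m,k)$ be the least $K$ such that $\mathrm{ST}_K\le\Lambda\,\mathrm{DS}$ for all $X$, $\phi$ and $f$ as above.

The readouts in $\mathrm{DS}$ include every DeepSets model and every complete Set Twister built on $\phi$, with sum or mean pooling. In particular, $\mathrm{DS}\le\mathrm{ST}_K$.

## 3 Analysis of the Required Order

Theorems 1 and 2 are the main results. All proofs are in the supplementary material. The letter $C$ denotes an absolute constant.

**Theorem 1.** *For all $m,k\ge1$, all $X,\phi,f$, and all $K\ge Cmk^2\log 2m$,*
$$\mathrm{ST}_K\le\Big(1+\frac{Cmk^2\log 2m}{K}\Big)\,\mathrm{DS}.$$

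**Theorem 2.** *For every $1<\Lambda<2$ there is $c_\Lambda>0$ such that $K_\Lambda(m,k)\ge c_\Lambda mk^2$ for all $m,k\ge2$.*

In this range, therefore,
$$c_\Lambda\, mk^2\ \le\ K_\Lambda(m,k)\ \le\ C_\Lambda\, mk^2\log 2m .$$

Theorem 1 also applies to targets that are not $k$-ary. Suppose a set function is within $\delta$ of a $k$-ary function, and within $\delta$ of a DeepSets model with $m$ features. Then it is within $4\delta$ of a twist of those features of order $O(mk^2\log 2m)$.

The next result shows that tolerating a large constant factor improves neither exponent.

**Theorem 3.** *For every $\Lambda>1$ there is $c_\Lambda>0$ such that $K_\Lambda(m,k)\ge c_\Lambda(k^2+mk^{3/2})$ for all $m,k\ge2$.*

A bounded target can have a very large kernel. Excluding this changes the answer.

**Theorem 4.** *Consider kernels with $|f|\le1$.*

*(a) For all $K\ge1$, $\ \mathrm{ST}_K\le\mathrm{DS}+Cmk\log(2m)/K$.*

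*(b) For every $0<\eta<1$ there is $c_\eta>0$ with the following property. For all $m,k\ge2$, some $X,\phi,f$ have $\mathrm{DS}\le\eta$, while $\mathrm{ST}_K\ge1$ for all $K\le c_\eta mk$.*

In (b), the readout is accurate, and the twist does no better than the constant $0$.

The proof of Theorem 1 extends the problem to signed measures. Let $\mathcal M$ be the set of finitely supported signed measures on $X$ of total mass $1$, and let $\mathcal P\subset\mathcal M$ be the probability measures. Write
$$F(\mu)=\int f\,d\mu^{\otimes k},\qquad \pi\mu=\int\phi\,d\mu,$$
and let $a(\mu)$ be the mass of the negative part of $\mu$. At the empirical measure of $\mathbf h$, the maps $F$ and $\pi$ equal $\bar f(\mathbf h)$ and $\bar\phi(\mathbf h)$. Let $T_k$ be the Chebyshev polynomial of degree $k$.

**Lemma 1.** *There is a Borel function $g:\mathbb R^m\to\mathbb R$ such that, for all $\mu\in\mathcal M$,*
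$$|F(\mu)-g(\pi\mu)|\ \le\ \mathrm{DS}\cdot T_k(1+4a(\mu))\ \le\ \mathrm{DS}\cdot\cosh\sqrt{8k^2a(\mu)}.\tag{1}$$

So an optimal readout remains accurate up to distance about $k^{-2}$ outside the set of attainable feature means. This leaves room to smooth it at that scale, and smoothing at scale $k^{-2}$ in dimension $m$ costs degree $O(mk^2\log 2m)$. Plain smoothing creates an error proportional to the size of the target, which can be far larger than $\mathrm{DS}$. We remove this error with a Neumann series.

Lemma 1 also settles the exact case.

**Proposition 1.** *$\mathrm{DS}=0$ if and only if $\bar f$ is a twist of order $k$.*

## 4 Related Work

**Permutation invariance.** The $k$-ary functions come from Janossy pooling (Murphy et al. 2019). Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) bound the number of features needed for universality at a fixed length. Siegel et al. (2026) give approximation rates for Hölder targets. Jiang, Wang and Yang (2026) describe the optimal readout of fixed features for parametric estimation under squared loss. We know of no earlier bound on the polynomial degree needed to match an arbitrary readout for $k\ge2$.

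**Optimal recovery.** For $k=1$, the question is answered by Smolyak's theorem (see Bakhvalov 1971) in the form due to Sukharev (1986): affine methods optimally recover a linear functional on a convex set from linear data. Foucart (2024) gives a recent account, and Jackowski (1990) studies multilinear problems. Theorem 1 is a counterpart of Smolyak's theorem for polynomial functionals.

**Approximation on convex bodies.** The closest earlier work is by Brudnyi and Kalton (2000). They consider functions that are close to a polynomial of degree $k$ on every chord, as our $g$ is, and approximate them by a single polynomial of the *same* degree. On symmetric bodies in $\mathbb R^m$, they bound the loss by $O_k(m^{(k-1)/2}\log 2m)$, and show that it can be $\Omega(\sqrt m)$ for $k\ge2$. We let the degree grow and, for readouts, bring the loss down to $1+o(1)$ on arbitrary bodies.

Theorem 4(a) is in the tradition of the multivariate Jackson theorem of Newman and Shapiro (1964). The use of the $MM^*$ estimate to control a Gaussian together with its Fourier transform follows Banaszczyk (1996). The Neumann series is the device familiar from Wiener's lemma. Lemma 3 is in the spirit of the averaging sets of Seymour and Zaslavsky (1984).

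**Quantum mean estimation.** The factor $k^2$ in the lower bounds comes from the mean estimator of Kothari and O'Donnell (2023), read as a polynomial in the manner of Beals et al. (2001). For scalar inputs, the unitary in Lemma 2 and the idea of its spectral analysis are theirs. We use anticommuting matrices to make the test independent of the dimension. It matters that this only *verifies* a proposed mean, since quantum estimation of a vector mean does depend on the dimension (Cornelissen, Hamoudi and Jerbi 2022).

## 5 Synthetic Tasks that Force a High Order

The main tasks use points $x$ in the Euclidean unit ball $B^d$, where $d=m-1$, and the features $\phi(x)=(x,|x|^2)$. These features determine the mean $\bar x$ and the variance of the input.

Suppose the variance is of order $k^{-2}$. Then a bounded $k$-ary function can test the mean to accuracy of order $k^{-2}$, and the outcome is almost a function of the features.

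**Lemma 2.** *Let $\ell$ be an odd positive integer, $0<\beta<1$, and $r=2/(\beta\ell)^2$. For each $c\in B^d$ there is a $2\ell$-ary function $H_c$ such that, on probability measures on $B^d$:*

1. *$0\le H_c\le1$, and $H_c(\delta_c)=1$;*
2. *$H_c(\mu)\le11\beta$ whenever $|\bar x-c|\ge r$;*
3. *$H_c$ is uniformly within $10\beta$ of a function of $\pi\mu$.*

For $d=1$, Bernstein's inequality now forces order $\Omega(k^2)$. To gain the factor $m$, we give every input element a *hint* that the features ignore. The hint names one of $(ck^2)^d$ candidate means. The target verifies the hint and returns a sign attached to that candidate.

A readout cannot see whether the hint is correct. It can, however, identify the only candidate that could pass, and return half of its sign, for an error of about $1/2$. A twist of order much less than $mk^2$ has too few coefficients to reproduce all the signs, so its error is at least $1$.

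## 6 Conclusion

Up to a logarithm in $m$, twisting to order $mk^2$ is necessary and sufficient to replace the readout of $m$ pooled features on $k$-ary targets with negligible loss. This is a statement about expressiveness, since such a twist has $\binom{m+K}{K}$ coefficients. The comparison is with readouts that work at all lengths, and the lower bounds keep the features fixed.

We have not decided whether the factor $\log 2m$ is needed. For $\Lambda\ge2$, the bounds are sharp in $k$ for fixed $m$, and sharp up to the logarithm in $m$ for fixed $k$, but the joint dependence remains open.

---

# Supplementary Material

## A Proof of results

### A.1 Lemma 1 and Proposition 1

Write $\epsilon=\mathrm{DS}$. Fix $x_0\in X$. Subtract $\phi(x_0)$ from $\phi$, and replace $\mathbb R^m$ by the span of $\phi(X)$. Neither error changes, and $m$ can only decrease. If the span is $\{0\}$, Lemma 3 below holds with nothing to append and shows that a constant has error at most $\epsilon$. So assume $m\ge1$.

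Choose $x_1,\dots,x_m$ maximizing $|\det(\phi(x_1),\dots,\phi(x_m))|$, and take coordinates in which $\phi(x_j)=e_j$. By Cramer's rule,
$$\Omega:=\operatorname{conv}\phi(X)=\pi(\mathcal P)\subset[-1,1]^m .$$
Let $\|\cdot\|_D$ be the norm with unit ball $D=\Omega-\Omega$, and note that $0\in\Omega\subset D$. Put $Sy=\sum_jy_j(\delta_{x_j}-\delta_{x_0})$. Then $\pi Sy=y$, and the negative part of $Sy$ has mass at most $2m\|y\|_D$.

**Lemma 3.** *If $\mu,\mu'\in\mathcal P$ and $\pi\mu=\pi\mu'$, then $|F(\mu)-F(\mu')|\le2\epsilon$.*

*Proof.* Choose paths $\gamma_j:[0,1]\to X$ from $x_0$ to $x_j$. For $t\in\mathbb R^m$, set
$$\Phi(t)=\sum_j\Big(\lfloor t_j\rfloor e_j+\phi\big(\gamma_j(t_j-\lfloor t_j\rfloor)\big)\Big).$$
This map is continuous, and $|\Phi(t)-t|\le b$ for some constant $b$. Given $v\in\mathbb R^m$, the map $t\mapsto v+t-\Phi(t)$ sends the ball of radius $b$ about $v$ to itself. By Brouwer's theorem, $\Phi(t)=v$ for some $t$ in that ball. Hence $v$ is a sum of $O(1+|v|)$ vectors of the form $\pm\phi(x)$.

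Round $n\mu$ and $n\mu'$ to sequences of length $n$. Their feature sums differ by $O(1)$ as $n\to\infty$. By the previous paragraph, appending $O(1)$ elements to each makes the sums equal. Appending copies of $x_0$ then makes the lengths equal. Every readout agrees on the two resulting sequences, so their target values differ by at most $2\epsilon$. Let $n\to\infty$. ∎

**Proof of Lemma 1.** Let $\mu,\mu'\in\mathcal M$ satisfy $\pi\mu=\pi\mu'$, and put $b=a(\mu)+a(\mu')$. We claim that
$$|F(\mu)-F(\mu')|\le2\epsilon\,T_k(1+2b)\le\epsilon\,T_k(1+4a(\mu))+\epsilon\,T_k(1+4a(\mu')).\tag{2}$$
The second inequality is convexity of $T_k$ on $[1,\infty)$. For $b=0$, the first is Lemma 3. For $b>0$, let $\alpha=(\mu^-+\mu'^-)/b$ and
$$q(t)=F((1-t)\alpha+t\mu)-F((1-t)\alpha+t\mu').$$
For $0\le t\le1/(1+b)$, both arguments lie in $\mathcal P$ and have the same image under $\pi$. So $|q|\le2\epsilon$ on that interval. Since $\deg q\le k$, Chebyshev's extremal inequality gives $|q(1)|\le2\epsilon T_k(1+2b)$, as claimed.

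Define
$$g(y)=\inf\{F(\mu)+\epsilon\,T_k(1+4a(\mu)):\ \mu\in\mathcal M,\ \pi\mu=y\}.$$
By (2), $g$ is finite and satisfies the first inequality in (1). The second follows from $1+4a\le\cosh\sqrt{8a}$. The measures with image $y$ are exactly $\mu+S(y-\pi\mu)$ for $\mu\in\mathcal M$. Thus $g$ is an infimum of continuous functions of $y$, and so is Borel. ∎

**Proof of Proposition 1.** The polynomial $P(y)=F(\delta_{x_0}+Sy)$ has degree at most $k$. By (1) and the bound $T_k(t)\le(2t)^k$ for $t\ge1$,
$$|g(y)-P(y)|\le\epsilon\,(2+16m\|y\|_D)^k.\tag{3}$$
If $\epsilon=0$, then $F=g\circ\pi=P\circ\pi$. The converse is immediate. ∎

### A.2 Smoothing in an arbitrary norm

We use two known facts.

**The $MM^*$ estimate** (Figiel and Tomczak-Jaegermann 1979; Pisier 1989, Chapters 2 and 3). For every norm on $\mathbb R^m$, there are linear coordinates in which a standard Gaussian vector $\gamma$ satisfies
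$$\mathbb E\|\gamma\|\cdot\mathbb E\|\gamma\|_*\le Cm\log 2m,$$
where $\|\cdot\|_*$ is the dual norm.

**Gevrey cutoffs** (Hörmander 1983, §§1.3–1.4). There is an even, compactly supported $\chi:\mathbb R\to\mathbb R$ with $\chi=1$ on $[-1,1]$ and $|\chi^{(j)}|\le C^{j+1}j!^{3/2}$ for all $j$.

Define $\psi$ by $\int\psi(t)e^{ist}dt=\chi(s)$. By integration by parts, each derivative of $\psi$ is $O(e^{-c|t|^{2/3}})$ for some $c>0$. Also $\int q(t)\psi(t-s)\,dt=q(s)$ for every polynomial $q$. Put
$$C_0=1+\int|\psi'(t)|e^{\sqrt{|t|}}dt,\qquad \omega_s(t)=\psi(t)-\psi(t-s)=\int_0^s\psi'(t-u)\,du.$$
For every $s\ge0$ and every polynomial $q$,
$$q(0)=q(s)+\int q(t)\,\omega_s(t)\,dt,\qquad \int|\omega_s(t)|e^{\sqrt{|t|}}dt\le C_0\,se^{\sqrt s}.\tag{4}$$

Say that a function has *bandwidth $R$* if its Fourier transform vanishes outside $\{\|\zeta\|_*\le R\}$.

**Lemma 4.** *There is an absolute constant $C_1\ge2$ such that every norm on $\mathbb R^m$ admits a probability density $\nu$ of bandwidth $C_1m\log 2m$ with $\int e^{2\sqrt{\|y\|}}\nu(y)\,dy\le C_1$.*

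*Proof.* Let $B$ be the unit ball. Take the $MM^*$ coordinates, scaled so that $\mathbb E\|\gamma\|=1/400$. Then $R_0:=200\,\mathbb E\|\gamma\|_*=O(m\log 2m)$.

Let $\varphi$ be the square root of the density of $\gamma$. With the unitary Fourier transform, $|\hat\varphi|^2$ is the density of $\gamma/2$. Obtain $\varphi_0$ by restricting $\hat\varphi$ to $\{\|\zeta\|_*\le R_0\}$. Markov's inequality gives
$$\|\varphi\|_{L^2(B^c)}\le\tfrac1{20},\qquad\|\varphi-\varphi_0\|_2\le\tfrac1{20}.$$
So the density $\nu_0=|\varphi_0|^2/\|\varphi_0\|_2^2$ has bandwidth $2R_0$ and gives $B$ mass at least $0.9$.

It remains to improve the tails. The function $b=\nu_0*1_{2B}$ has bandwidth $2R_0$ and values in $[0,1]$. It is at least $0.9$ on $B$, and at most $0.1$ outside $3B$.

The polynomial $A_n(u)=\Pr[\mathrm{Bin}(n,u)>n/2]$ has degree at most $n$ and maps $[0,1]$ to itself. By the Chernoff bound, $A_n\le0.6^n\le e^{-n/2}$ on $[0,0.1]$, and $A_n\ge1-e^{-n/2}$ on $[0.9,1]$. Set
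$$W(y)=\prod_{j\ge0}A_{16\cdot2^j}\big(b(4^{-j}y)\big).$$
Then $0\le W\le1$, and $W\ge1/2$ on $B$. If $3\cdot4^j<\|y\|\le3\cdot4^{j+1}$, then
$$W(y)\le e^{-8\cdot2^j}\le e^{-2\sqrt{\|y\|}}.$$
Hence $\nu=\nu_0W/\int\nu_0W$ has the required moment.

Bandwidths add under multiplication. So every partial product of $\nu_0W$ has bandwidth $2R_0(1+\sum_j16\cdot2^{-j})=66R_0$. The partial products converge in $L^1$, and so $\nu$ has this bandwidth too. ∎

For $L\ge1$, use the norm $\|\cdot\|=L\|\cdot\|_D$ and the weight
$$w(y)=\exp\sqrt{\operatorname{dist}(y,\Omega)}.$$
Then $w=1$ on $\Omega$, and $w(y+v)\le w(y)e^{\sqrt{\|v\|}}$. Let $\mathcal B$ be the Banach space of Borel functions $G$ with $\|G\|_w=\sup|G|/w<\infty$. Convolution with a signed measure $\lambda$ has norm at most $\int e^{\sqrt{\|v\|}}d|\lambda|(v)$ on $\mathcal B$, and such convolutions commute.

**Lemma 5.** *There is an absolute constant $C_2$ such that, if $K\ge C_2Lm\log 2m$, some random vector $\xi$ with a density has the following properties.*

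1. *$\mathbb E\big[\|\xi\|e^{\sqrt{\|\xi\|}}\big]\le C_2Lm\log(2m)/K$.*
2. *Let $Uu(y)=\mathbb E\,u(y+\xi)$. For each $u\in\mathcal B$, some polynomial of degree at most $K$ is within $2^{-K}\|Uu\|_w$ of $Uu$ on $\Omega$.*

*Proof.* Put $C_2=2eC_0C_1^2$, $R=K/(2eC_0L)$ and $\sigma=C_1m\log(2m)/R$. Then $R\ge1$ and $\sigma\le1$. Let $\xi$ be $\sigma$ times a sample from the density of Lemma 4. Its density has bandwidth $R$. Property 1 follows from $s\le e^{\sqrt s}$ for $s\ge0$.

Let $G=Uu$ and $\|\theta\|=1$. We have $\chi(\langle\zeta,\theta\rangle/R)=1$ whenever $\|\zeta\|_*\le R$. So the law of $\xi$ is unchanged by convolution with the image of $\psi(t)\,dt$ under $t\mapsto t\theta/R$. By Fubini's theorem,
$$G(y)=\int G(y+t\theta/R)\,\psi(t)\,dt.\tag{5}$$
Applying (5) along each vector of a basis shows that $G$ is smooth. Differentiating along $\theta$ gives
$$\partial_\theta G(y)=-R\int G(y+t\theta/R)\,\psi'(t)\,dt .$$
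Thus $\|\partial_\theta G\|_w\le C_0R\|G\|_w$, and $\partial_\theta G$ again satisfies (5). By induction, $\|\partial_\theta^jG\|_w\le(C_0R)^j\|G\|_w$.

For $y\in\Omega$, the segment $[0,y]$ lies in $\Omega$ and has length at most $L$. So the Taylor polynomial of $G$ of degree $K$ at $0$ has error at most
$$\frac{(C_0RL)^{K+1}}{(K+1)!}\|G\|_w\le2^{-K}\|G\|_w.\qquad∎$$

### A.3 The upper bounds

**Proof of Theorem 1.** Take $L=8k^2$, and take $\xi$ and $U$ from Lemma 5. Write $\xi=s\theta$ with $s=\|\xi\|$. For $C$ large enough,
$$\kappa:=C_0\,\mathbb E\big[se^{\sqrt s}\big]\le\frac{8C_0C_2\,mk^2\log 2m}{K}\le\frac12 .$$

*Step 1: subtract a polynomial.* Replace $F$ by $F-P\circ\pi$ and $g$ by $g-P$, with $P$ as in (3). This preserves (1), and it preserves $\mathrm{ST}_K$ because $K\ge k$. We have $\|y\|_D\le1+\operatorname{dist}(y,\Omega)/k^2$, and $1+t^2\le e^t$ for $t\ge0$. So (3) gives
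$$\|g\|_w\le(18m)^k\epsilon.\tag{6}$$

*Step 2: correct the smoothing along lines.* Define
$$Qu(y)=\mathbb E\int u(y+t\theta)\,\omega_s(t)\,dt.$$
This is a convolution operator, and $\|Q\|\le\kappa$ on $\mathcal B$ by (4).

For each unit vector $\theta$, there are $\alpha,\alpha'\in\mathcal P$ such that $z=(\alpha-\alpha')/L$ satisfies $\pi z=\theta$. Fix $\mu\in\mathcal M$, and put $y=\pi\mu$ and $b=La(\mu)$. Then $La(\mu+tz)\le b+|t|$. By (1), the polynomial $q(t)=F(\mu+tz)$ satisfies
$$|q(t)-g(y+t\theta)|\le\epsilon\cosh\sqrt{b+|t|}\le\epsilon\,e^{\sqrt b}\cosh\sqrt{|t|}.$$
Insert this in (4), and use $\cosh\sqrt s\le1+se^{\sqrt s}$:
$$\Big|F(\mu)-g(y+s\theta)-\int g(y+t\theta)\,\omega_s(t)\,dt\Big|\le\epsilon\,e^{\sqrt b}\big(1+2C_0se^{\sqrt s}\big).$$
The choice of $z$ no longer appears. Taking expectations,
$$|F(\mu)-(U+Q)g(\pi\mu)|\le(1+2\kappa)\,\epsilon\,e^{\sqrt{La(\mu)}}.\tag{7}$$

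Every $y\in\mathbb R^m$ equals $\pi\mu$ for some $\mu\in\mathcal M$ with $La(\mu)\le\operatorname{dist}(y,\Omega)$. To see this, start from a probability measure over a nearest point of $\Omega$, and add a multiple of a suitable $z$. Hence, by (1) and (7), the residual $r=g-(U+Q)g$ satisfies
$$\|r\|_w\le(2+2\kappa)\epsilon\le3\epsilon.$$

*Step 3: sum the Neumann series.* Let $G=U(I-Q)^{-1}g$. Since $U$ and $Q$ commute,
$$(I-Q)\big(G-(U+Q)g\big)=-Qr.$$
Therefore $\|G-(U+Q)g\|_w\le6\kappa\epsilon$. Together with (7), this gives
$$|F(\mu)-G(\pi\mu)|\le(1+8\kappa)\epsilon\qquad\text{for all }\mu\in\mathcal P.$$
Finally, $\|U\|\le2\,\mathbb E\cosh\sqrt s\le3$, so (6) gives $\|G\|_w\le6(18m)^k\epsilon$. Apply Lemma 5 with $u=(I-Q)^{-1}g$:
$$\mathrm{ST}_K\le\big(1+8\kappa+6(18m)^k2^{-K}\big)\epsilon .$$
For $C$ large enough, the last term in parentheses is at most $1/K$. ∎

**Proof of Theorem 4(a).** Take $L=4k$. Since $\epsilon\le\mathrm{ST}_K\le1$, we may assume $K\ge C_2Lm\log 2m$.

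Let $\mu,\mu'\in\mathcal P$ and $t=\|\pi\mu-\pi\mu'\|_D$. There are $\alpha,\alpha'\in\mathcal P$ such that $(\mu+t\alpha)/(1+t)$ and $(\mu'+t\alpha')/(1+t)$ have the same image under $\pi$. Each mixing changes $F$ by at most $2kt$, since it affects some of the $k$ independent draws with probability at most $kt$. By Lemma 3,
$$|F(\mu)-F(\mu')|\le2\epsilon+\|\pi\mu-\pi\mu'\|.$$
So the $1$-Lipschitz function
$$u(y)=\inf_{\mu\in\mathcal P}\{F(\mu)+\epsilon+\|y-\pi\mu\|\}$$
satisfies $|F-u\circ\pi|\le\epsilon$ on $\mathcal P$. It also satisfies $|u|\le2+\operatorname{dist}(\cdot,\Omega)\le3w$.

Lemma 5 gives $|Uu-u|\le4C_2mk\log(2m)/K\le1$. It also gives a polynomial of degree at most $K$ within $4\cdot2^{-K}$ of $Uu$ on $\Omega$. ∎

### A.4 Lemma 2

We call $F(\mu)=\int f\,d\mu^{\otimes k}$ a $k$-ary function as well. Arities add under products, and a $k$-ary function is also $(k+1)$-ary.

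**Proof of Lemma 2.** *A scalar window.* Define
$$J(s)=\Big(\frac{T_\ell(s)}{\ell s}\Big)^2\quad(0\le s\le1),\qquad J(s)=(\ell s)^{-2}\quad(s\ge1).$$
Since $\ell$ is odd, on $[0,1]$ this is a polynomial of degree $\ell-1$ in $s^2$, with $J(0)=1$. From $|T_\ell(s)|\le\min(1,\ell s)$ we get
$$0\le J(s)\le\min\big(1,1/(\ell s)\big).\tag{8}$$
On $(0,1)$ we have $sJ'=2T_\ell T_\ell'/(\ell^2s)-2J$. Use $|T_\ell'|\le\sqrt2\,\ell$ for $s\le1/\sqrt2$, and $|T_\ell'|\le\ell^2$ otherwise. This gives $|sJ'(s)|\le5$, which also holds for $s>1$. Consequently,
$$|J(s)-J(t)|\le10\,|1-t/s|\qquad(s>0,\ t\ge0).\tag{9}$$
Indeed, (9) is trivial if $|1-t/s|\ge1/2$, and otherwise $|\log(t/s)|\le2|1-t/s|$.

*The construction.* Choose Hermitian $n_0\times n_0$ matrices $\Gamma(v)$, linear in $v\in\mathbb R^d$, with $\Gamma(v)^2=|v|^2I$. Any $d$ anticommuting Hermitian involutions provide them. Put
$$Z(x)=\tfrac12\beta\ell\,\Gamma(x-c),\qquad W(x)=(I+iZ(x))(I-iZ(x))^{-1}.$$
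For $\mu\in\mathcal P$, work in the finite-dimensional space $L^2(\mu;\mathbb C^{n_0})$. Let $\Pi$ be the orthogonal projection onto the constant functions, and let $W$ act by multiplication. Then $V=(2\Pi-I)W$ is unitary, and $A=(2I-V-V^*)/4$ has spectrum in $[0,1]$. Define
$$Y(\mu)=\frac1{n_0}\operatorname{tr}\big(\Pi J(\sqrt A)\Pi\big),\qquad\sigma^2=\frac14\int|x-c|^2d\mu\le1,\qquad H_c=J(\sigma)\,Y.$$
Both factors of $H_c$ lie in $[0,1]$.

*Arity.* The operator $J(\sqrt A)$ is a fixed linear combination of the $V^j$ with $|j|<\ell$. Expanding the factors $2\Pi-I$ writes $\Pi V^j\Pi$ as a combination of products of at most $|j|$ matrices $\int W^b\,d\mu$, with $b\in\mathbb Z$. Taking the real part of the resulting kernel shows that $Y$ is $\ell$-ary. Since $\sigma^2$ is $1$-ary, $J(\sigma)$ is also $\ell$-ary. Thus $H_c$ is $2\ell$-ary.

*The estimate.* Let $t=\beta\ell|\bar x-c|/2$. The matrix $\int Z\,d\mu$ squares to $t^2I$, so it has an orthonormal eigenbasis with eigenvalues $\tau=\pm t$. Regard such an eigenvector $e$ as a constant function, and put $v=(I-iZ)e$. Direct computation gives
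$$(V-I)v=2i\tau e,\qquad\|v-e\|=\beta\ell\sigma .$$
Let $e_u$ and $v_u$ be the components in the eigenspace of $V$ with eigenvalue $u$. On that space, $\sqrt A$ equals $s_u=|u-1|/2$. The first identity gives $s_u\|v_u\|=t\|e_u\|$. We claim that
$$|J(s_u)-J(t)|\,\|e_u\|\le10\,\|e_u-v_u\|.$$
If $s_u>0$, this follows from (9). If $s_u=0$, then $t=0$ or $e_u=0$, and the left side vanishes.

Multiply by $\|e_u\|$, sum over $u$, and apply Cauchy–Schwarz. This gives $|\langle J(\sqrt A)e,e\rangle-J(t)|\le10\beta\ell\sigma$. Averaging over the eigenbasis and using (8),
$$|H_c-J(\sigma)J(t)|\le10\beta\,\ell\sigma J(\sigma)\le10\beta.\tag{10}$$

At $\mu=\delta_c$ we have $\sigma=t=0$, so the first inequality in (10) gives $H_c=1$. If $|\bar x-c|\ge r$, then $J(t)\le\beta$ by (8), which gives property 2. Both $\sigma$ and $t$ are functions of $\pi\mu$, which gives property 3. ∎

### A.5 The lower bounds

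We use the following observation.

$(\ast)$ For every proper subspace $E\subset\mathbb R^N$, some $s\in\{\pm1\}^N$ has $\max_j|s_j-v_j|\ge1$ for all $v\in E$.

Indeed, take a nonzero $\alpha\perp E$, and signs with $s_j\alpha_j=|\alpha_j|$. Then $\sum_j\alpha_j(s_j-v_j)=\sum_j|\alpha_j|$.

**Lemma 6.** *Let $d\ge1$ and $0<r\le1/12$. There are points $c_1,\dots,c_N\in B^d$ at mutual distance at least $2r$, and signs $s_j$, such that every polynomial $p$ of degree at most $d/(24r)$ satisfies $\max_j|s_j-p(c_j,|c_j|^2)|\ge1$.*

*Proof.* A maximal $2r$-separated set has $N\ge(2r)^{-d}$ points. Let $K=\lfloor d/(24r)\rfloor$. The functions $p(x,|x|^2)$ with $\deg p\le K$ span a space of dimension at most
$$\binom{2K+d}{d}\le\big(e(1+2K/d)\big)^d\le\Big(\frac e{6r}\Big)^d<N.$$
Apply $(\ast)$. ∎

From now on, $d=m-1$. When $k$ is large, $\ell$ denotes the largest odd integer with $3\ell\le k$.

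**Proof of Theorem 4(b).** *Large $k$.* Let $r=1/(\eta\ell)$, which is at most $1/12$ once $k\ge k_0(\eta)$. Take $X=B^d$, $\phi(x)=(x,|x|^2)$, and the points and signs of Lemma 6. The function
$$\lambda(x)=\sum_js_j\,(1-|x-c_j|/r)_+$$
is $1/r$-Lipschitz and bounded by $1$. Let $x_1,\dots,x_\ell$ be independent draws from $\mu$, and put
$$G(\mu)=\mathbb E\,\lambda\Big(\frac{x_1+\dots+x_\ell}{\ell}\Big),\qquad v=\int|x|^2d\mu-|\bar x|^2\in[0,1].$$
Then
$$|G(\mu)-\lambda(\bar x)|\le r^{-1}\sqrt{v/\ell}.\tag{11}$$
The function $1-v/2$ has the kernel $1-|x-x'|^2/4\in[0,1]$. So $F=(1-v/2)^\ell G$ is $3\ell$-ary, with a kernel bounded by $1$. The readout $(1-v/2)^\ell\lambda(\bar x)$ has error at most
$$r^{-1}e^{-\ell v/2}\sqrt{v/\ell}\le\frac1{r\ell}=\eta.$$
Since $F(\delta_{c_j})=s_j$, Lemma 6 gives $\mathrm{ST}_K\ge1$ for $K\le\eta d\ell/24$.

*Bounded $k$.* It suffices to treat $k=2$. By Hoeffding's inequality for random sign vectors, there are $N=\lfloor e^{\eta^2m/16}\rfloor$ unit vectors $a_j\in\mathbb R^m$ with pairwise inner products at most $\eta/2$ in absolute value. Let $\Sigma$ be their Gram matrix. Take $X$ to be the probability simplex in $\mathbb R^N$, with
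$$\phi(x)=\sum_jx_ja_j,\qquad f(x,x')=\sum_js_jx_j\big(2(\Sigma x')_j-x'_j\big).$$
Then $|f|\le1$, $F(\mu)=f(\bar x,\bar x)$, and $F(\delta_{e_j})=s_j$.

If $\phi(u)=\phi(u')$, then $\Sigma u=\Sigma u'$, and so
$$f(u,u)-f(u',u')=\sum_js_j(u_j-u'_j)\,\big((\Sigma-I)(u+u')\big)_j.$$
This has absolute value at most $2\eta$. The readout that returns the midpoint of the possible target values therefore has error at most $\eta$.

For $c=c(\eta)$ small and $m\ge m_0(\eta)$, the integer $K=\lfloor cm\rfloor$ satisfies $\binom{m+K}{K}<N$. Then $(\ast)$ provides signs with $\mathrm{ST}_K\ge1$.

For the finitely many remaining pairs $(m,k)$, decrease $c_\eta$ until only $K=0$ is allowed. Take $X=[-1,1]$, with the mean as both a feature and the target. ∎

Theorem 4(b) with $\eta=1/(2\Lambda)$ gives $K_\Lambda(m,k)\ge c_\Lambda mk$. So in the two remaining proofs we may assume that $k$ is large in terms of $\Lambda$. In particular, each $r$ below is at most $1/12$.

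**Proof of Theorem 2.** Choose $\beta>0$ with $\Lambda(\frac12+11\beta)<1$, and put $r=2/(\beta\ell)^2$. Take $c_j$ and $s_j$ from Lemma 6. Let
$$X=B^d\times[0,1],\qquad\phi(x,\tau)=(x,|x|^2).$$
Choose distinct hints $\tau_1,\dots,\tau_N\in[0,1]$, and continuous functions $\lambda_j\ge0$ on $[0,1]$ with $\sum_j\lambda_j\le1$ and $\lambda_j(\tau_j)=1$. Define
$$F(\mu)=\sum_js_j\Big(\int\lambda_j(\tau)\,d\mu\Big)H_{c_j}(\mu),$$
where $H_{c_j}$ is applied to the marginal of $\mu$ on $B^d$. The arity of $F$ is at most $2\ell+1\le k$.

At most one index $j$ has $|\bar x-c_j|<r$. Let the readout return $s_j/2$ if there is such an index, and $0$ otherwise. The term of that index lies between $0$ and $s_j$. By Lemma 2, the other terms sum to at most $11\beta$ in absolute value. Hence $\mathrm{DS}\le\frac12+11\beta$.

On the one-element sequence $(c_j,\tau_j)$, the target equals $s_j$. Lemma 6 therefore gives
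$$\mathrm{ST}_K\ge1>\Lambda\,\mathrm{DS}\qquad\text{for all }K\le\frac{d}{24r}=\frac{\beta^2(m-1)\ell^2}{48}.\qquad∎$$

**Proof of Theorem 3.** We prove the two terms separately.

*The term $mk^{3/2}$.* Repeat the large-$k$ construction of Theorem 4(b), with $r=2\Lambda\ell^{-3/2}$ and $F=J(\sqrt v)\,G$. Since $v$ is $2$-ary, $F$ is $3\ell$-ary. By (8) and (11), the readout $J(\sqrt v)\lambda(\bar x)$ has error at most $r^{-1}\ell^{-3/2}=1/(2\Lambda)$. Lemma 6 gives $\mathrm{ST}_K\ge1$ for $K\le d\ell^{3/2}/(48\Lambda)$.

*The term $k^2$.* Let $X=[-1,1]$ and $\phi(x)=(x,x^2,0,\dots,0)$. Take $F=H_0$ from Lemma 2 in dimension one, with $\beta=1/(44\Lambda)$ and $r=2/(\beta\ell)^2$. Then $\Lambda\,\mathrm{DS}\le10\beta\Lambda<1/4$.

Suppose a polynomial $p$ of degree $K$ has error at most $1/4$, and put $q(x)=p(\phi(x))$. Then $\deg q\le2K$. Evaluating on one-element sequences gives
$$|q|\le\tfrac54\ \text{ on }[-1,1],\qquad q(0)\ge\tfrac34,\qquad q(r)\le\tfrac14+11\beta\le\tfrac12 .$$
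Bernstein's inequality gives $|q'|\le\frac52K(1-r^2)^{-1/2}\le3K$ on $[0,r]$. So $3Kr\ge1/4$, that is, $K\ge\beta^2\ell^2/24$. ∎
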